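# ASYMPTOTICALLY OPTIMAL DECIPHERING OF THRESHOLD FUNCTIONS OF k-VALUED LOGIC IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

For every fixed $n\ge2$ and $k\to\infty$, the least number of oracle questions sufficient to decipher any threshold function of $k$-valued logic in $n$ variables is shown to be asymptotic to $\log\sum_f2^{|T(f)|}$, where $T(f)$ is the set of essential points of $f$. This quantity is asymptotic to $4\log k$ for $n=2$ and to the teaching dimension for $n\ge4$. In these cases the asymptotic optimum is attained by an algorithm polynomial in $\log k$.

## Introduction

One player hides a linear inequality in $n$ unknowns. The other names integer points of a cube and is told each time whether the inequality holds. The game ends when the answers at all the points are determined. Thus the second player must both guess a partition of the cube and make sure that the guess is right. We find, up to a factor $1+o(1)$, how the costs of these two tasks combine.

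Let $B(n,k)=\{0,1,\dots,k-1\}^n$. An affine function $a$ *represents* a function $f\colon B(n,k)\to\{0,1\}$ if $a<0$ at the zeros of $f$ and $a>0$ at the ones of $f$. The functions having a representation are the *threshold functions*, and $F(n,k)$ is the set of them. To *decipher* $f\in F(n,k)$ is to find a representation by asking an oracle for values of $f$. Let $\tau(n,k)$ be the least worst-case number of questions of a deterministic deciphering algorithm. The number $n$ is always fixed, and "polynomial" means polynomial in $\log k$. Logarithms are binary.

A point is *essential* for $f$ if changing $f$ at this point alone gives a threshold function. Denote the set of essential points by $T(f)$, and put
$$\sigma(n,k)=\max_{f\in F(n,k)}|T(f)|,\qquad Z(n,k)=\sum_{f\in F(n,k)}2^{|T(f)|}.$$
The number $\sigma(n,k)$ is the *teaching dimension*. Every algorithm must ask about all points of $T(f)$, so $\tau(n,k)\ge\sigma(n,k)$. Also $\tau(n,k)\ge\log|F(n,k)|$.

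In [1], Zolotykh and Shevchenko gave a polynomial algorithm with $O(\log^nk)$ questions. In [4], they proved that $\sigma(n,k)=\Omega(\log^{n-2}k)$. In [5], Chirkov and Zolotykh established that
$$\sigma(n,k)=\Theta(\log^{n-2}k)\qquad(n\ge2).\tag{1}$$
For $n\ge3$, the best earlier upper bounds known to us are $O(\log^{n-1}k)$ for polynomial algorithms [6] and $O(\log^{n-1}k/\log\log k)$ without a time restriction. The latter follows from (1) and the general bound of Moshkov and Hegedüs [2, 3]. For $n=2$, the order $\log k$ was found in [7]. The algorithm of [8] asks about $6\log k$ questions, whereas the formula $|F(2,k)|\sim6k^4/\pi^2$ of [9] gives the lower bound $4\log k-O(1)$.

For $n\ge3$, we construct a polynomial algorithm with at most
$$\sigma(n,k)+O(\log^{n-3}k+\log k)$$
questions (Theorem 1). The coefficient of $\sigma(n,k)$ is one, so for $n\ge4$ the algorithm is optimal up to a factor $1+O(1/\log k)$. For $n=2$, we give a polynomial algorithm with $(4+o(1))\log k$ questions (Theorem 2). For $n=3$, the two lower bounds have the same order. The formula
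$$\tau(n,k)\sim\log Z(n,k)\qquad(n\ge2)$$
covers this case together with the others (Theorem 3). For $n=3$, the algorithm attaining this formula is not claimed to be polynomial. For $n\ge3$, we do not evaluate $\sigma(n,k)$ or $Z(n,k)$ in closed form.

Several tools are borrowed. Checking a hypothesis on a small set of points is the method of [1–3]. Branching on a direction of small width comes from Lenstra [10]. Counting points by the binary lengths of their coordinates, with the help of reflections, goes back to [11–13] and was applied to essential points in [5, 14]. Weighted binary search is due to Gilbert and Moore [15]. The main new ingredients are Lemmas 5–7. They show that few functions on a hyperplane section of the cube have many essential points, and that one expensive check suffices for the whole deciphering.

## 1. Preliminary Results

Let $k$ be large, $L=\log(k+1)$, and $1\le d\le n$. A polytope in $\mathbb R^d$ is *admissible* if it is given by $O(1)$ inequalities with integer coefficients of binary length $O(L)$. Its section by a hyperplane with such coefficients is admissible in suitable lattice coordinates of the hyperplane. Hyperplanes without integer points are ignored. The *width* of a convex body is the minimum of $\max u\cdot x-\min u\cdot x$ over nonzero integer vectors $u$.

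We collect the known facts that we need.

**Lemma 1.**

(a) [10, 13] *The convex hull of the integer points of an admissible polytope in $\mathbb R^d$ has $O(L^{d-1})$ vertices. They can be found in polynomial time.*

(b) (The flatness theorem; see [16].) *There is $\omega=\omega(n)\ge1$ such that every convex body in $\mathbb R^d$ of width greater than $\omega$ contains an integer point.*

(c) (Minkowski.) *If $o$ is the centroid of a convex body $\Delta\subset\mathbb R^d$, then $o+(\Delta-\Delta)/(d+1)\subseteq\Delta$. An affine function $a\ge0$ on $\Delta$ does not exceed $(d+1)a(o)$ there.*

(d) (Kirchberger; see [16].) *If two finite sets in $\mathbb R^d$ cannot be strictly separated by a hyperplane, then this is already so for at most $d+2$ of their points.*

(e) [15] *Given positive probabilities $p_i$ on a finite ordered set, there is a binary search that finds the $i$th element with at most $\log(1/p_i)+2$ comparisons, for every $i$.*

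Deciding whether a full-dimensional admissible polytope has width at most a given number is an integer programming problem in $u$. So it is solved in polynomial time, and in our applications $u$ has binary length $O(L)$.

Threshold functions and essential points are defined in the same way on $X=P\cap\mathbb Z^d$, where $P$ is admissible. The representations of a threshold function $g$ form an open polyhedral cone whose facets correspond to the points of $T(g)$ (cf. [4]). Hence an affine function with the correct signs on $T(g)$ represents $g$.

A point $x$ is essential if and only if it has a *witness*, that is, an affine function vanishing at $x$ and having the correct strict signs on $X\setminus\{x\}$. The witnesses form the relative interior of the facet of $x$. An essential point is a vertex of the convex hull of the zeros or of the ones. It remains essential for the restriction of $g$ to any subset containing it. By Cramer's rule, $g$ has a representation of binary length $O(L)$. Therefore $\log|F(n,k)|=O(L)$, and Lemma 1(a) gives
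$$|T(g)|=O(L^{d-1}).\tag{2}$$

Let $f$ be the unknown function. A function on $X$, or an affine function, is *consistent* if it has the correct values, or strict signs, at all points of $X$ asked so far.

To *test* a hypothesis $g\colon X\to\{0,1\}$ is to do the following. If $g$ is inconsistent, ask nothing. If it is a consistent threshold function, ask about $T(g)$. Otherwise ask about the points given by Lemma 1(d). A test either proves $f=g$ or gives a point at which $f\ne g$. For each hypothesis below, both the zeros and the ones are the integer points of $O(1)$ admissible polytopes. So the points of the test and a representation, if there is one, are found in polynomial time by Lemma 1(a) and linear programming.

A *search* is the determination of $f$ on a sequence of integer points along which the sign of every consistent affine function is nondecreasing. By bisection, a search among $m$ points takes $\log m+O(1)$ questions. Questions asked outside searches are called *single*.

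Let $0<\theta\le1/2$, and let $\Delta\subseteq P$ be a polytope of width greater than $\omega/\theta$. To *probe* a point $p\in P$ through $\Delta$ is to ask about an integer point of $(1-\theta)p+\theta\Delta$. An affine function $a$ has the same sign at this integer point as at $p$ unless
$$|a(p)|\le2\theta\max_\Delta|a|.\tag{3}$$

Finally, a *frame* is a rational affine function $b$ of binary length $O(L)$ with two properties: it takes both values $\pm1$ on $P$, and every consistent affine function has the sign of $b$ at all points of $P$ with $|b|\ge1/2$. Given a frame, we know $f$ outside
$$Q(b)=\{x\in P:|b(x)|\le1\}.$$

**Lemma 2.** *There is an integer $w_0=w_0(n)$ with the following property. For $\nu=0,1$, let $\Delta_\nu$ be the convex hull of $O(1)$ points of $X$ at which the oracle has answered $\nu$. If both hulls have width greater than $w_0$, then a frame can be found in polynomial time with $O(\log L)$ single questions.*

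PROOF. Let $\delta$ be a small absolute constant, $\theta=\delta/(4n+4)$, and $w_0\ge\omega/\theta$. Let $z_\nu$ be the centroid of $\Delta_\nu$. Normalize every consistent $a$ by $\min_\nu|a(z_\nu)|=1$. By Lemma 1(c), $|a|\le(d+1)|a(z_\nu)|$ on $\Delta_\nu$. Each $\Delta_\nu$ contains $d+1$ affinely independent integer points, so $|a|\le H$ on $P$ for a known $H=2^{O(L)}$.

Probe $(z_0+z_1)/2$ through $\Delta_1$. The answer 0 implies $|a(z_1)|<|a(z_0)|$, since $a>0$ on $\Delta_1$. By (3), the answer 1 implies $|a(z_0)|\le2|a(z_1)|$. So we know an index $\nu$ with $|a(z_\nu)|\le2$. From now on probe through this $\Delta_\nu$. A probe of $p$ then gives the sign of $a(p)$ unless $|a(p)|\le\delta$.

Take an increasing list of $O(L)$ rational numbers of length $O(L)$ running from $\delta/H$ to $4H$, with consecutive ratios at most $1+\delta$. For $p\in P$ and $z\in\{z_0,z_1\}$, consider the probes of $(p+\rho z)/(1+\rho)$, where $\rho$ is in the list. The last of them gives the sign of $a(z)$. If the first does too, put $\rho_0=0$. Otherwise find by bisection a member $\rho_0$ giving the opposite sign whose successor gives the sign of $a(z)$. This takes $O(\log L)$ questions and needs no monotonicity.

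Put $\alpha=|a(p)|$ if $a(p)a(z)<0$, and $\alpha=0$ otherwise. The probe for $\rho$ gives the sign of $a(p)+\rho a(z)$ unless this number is at most $\delta(1+\rho)$ in absolute value. Hence in both cases
$$\bigl|\alpha-\rho_0|a(z)|\bigr|\le3\delta\bigl(1+\rho_0|a(z)|\bigr).$$

Do this first for $p=z_0$, $z=z_1$. In view of the normalization, it determines $a(z_0)$ and $a(z_1)$ up to factors $1+O(\delta)$. Then do it for each vertex $p$ of $P$ and both choices of $z$. Now any two normalized consistent functions $a,b$ satisfy
$$|a(p)-b(p)|\le C\delta(1+|b(p)|)$$
at all vertices, where $C$ is an absolute constant.

Find one such $b$ by linear programming, and put $h=\min(\max_Pb,-\min_Pb)\ge1$. Let $x=\sum\mu_pp$ be a convex combination of vertices. Either the positive terms or the negative terms of $\sum\mu_pb(p)$ total at most $h$ in absolute value, so $\sum\mu_p|b(p)|\le2h+|b(x)|$. If $|b(x)|\ge h/2$, we obtain
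$$|a(x)-b(x)|\le C\delta(3h+|b(x)|)\le7C\delta|b(x)|.$$
For $7C\delta<1$, the function $b/h$ is a frame. Lemma 2 is proved.

**Lemma 3.** *Let $d\ge2$, let $M$ be an integer with $8d\le M\le L$, and put $W=1152\,d\omega M$. Let $b$ be a frame such that $Q=Q(b)$ has width greater than $W$. Then $\operatorname{vol}Q\ge1/d!$. Moreover, $d$ searches, each among $O(M)$ points, give in polynomial time a frame $b'$ with*
$$Q(b')\subseteq Q,\qquad\operatorname{vol}Q(b')\le\frac{2d}M\operatorname{vol}Q.$$
*The bound on the binary length of $b'$ does not depend on $b$.*

PROOF. Any hyperplane misses one of the bodies $\frac23p+\frac13Q$, $p\in Q$, and each of these contains an integer point. So $Q$ contains $d+1$ affinely independent integer points, and $\operatorname{vol}Q\ge1/d!$.

Choose vertices $z_\pm$ of $Q$ with $b(z_\pm)=\pm1$, put $v=z_+-z_-$, and normalize every consistent $a$ by $a(z_+)-a(z_-)=2$. If $y,z\in Q$ and $b(z)=\pm1$, the frame property at $\frac34z+\frac14y$ gives
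$$\pm(3a(z)+a(y))>0.\tag{4}$$
Applying (4) first to $z_+,z_-$ and then to other points, we get
$$\tfrac12<\pm a(z_\pm)<\tfrac32,\qquad|a|<\tfrac92\ \text{ on }Q,\qquad\pm a>\tfrac16\ \text{ on }Q\cap\{b=\pm1\}.$$

Put $y_1=z_-$, and choose vertices $y_2,\dots,y_d$ of $Q$ maximizing $|\det(v,y_2-y_1,\dots,y_d-y_1)|$. By Cramer's rule, every $y\in Q$ has the form $y_1+\mu v+\sum_{i\ge2}\mu_i(y_i-y_1)$ with $|\mu_i|\le1$.

Along the segment $\frac14y_i+\frac34[z_-,z_+]$, the function $a$ increases by $3/2$, and it changes sign by (4). Divide this segment into $N=64dM$ equal parts. Consider the probes of the $N+1$ division points through $Q$ with $\theta=1/(18N)$. They give the correct sign unless $|a|\le1/(2N)$, which holds for at most one division point. The answers are therefore nondecreasing, and one search finds them. Let $r_i$ be the first division point with answer 1, or the last division point if there is none. Then $|a(r_i)|\le2/N$.

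Let $\hat a$ be the affine function with $\hat a(r_i)=0$ for all $i$ and $\hat a(z_+)-\hat a(z_-)=2$. The difference $e=a-\hat a$ is constant in the direction $v$. Hence, for $y\in Q$,
$$|e(y)|=\Bigl|e(r_1)+4\sum_{i\ge2}\mu_i\bigl(e(r_i)-e(r_1)\bigr)\Bigr|\le\frac{16d}N=\frac1{4M}.$$
Round the coefficients of $M\hat a$ to $O(L)$ binary places to obtain $b'$ with $|b'-Ma|<1/2$ on $Q$. Since $|b'|\le5M$ at $d+1$ affinely independent integer points of $P$, the length of $b'$ is $O(L)$ uniformly in $b$.

We have $\pm b'>1$ on $Q\cap\{b=\pm1\}$. If $x\in P$ and $b(x)>1$, the segment $[z_-,x]$ meets $\{b=1\}$, whence $b'(x)>1$. The case $b(x)<-1$ is symmetric. Thus $Q(b')\subseteq Q$, and $b'$ is a frame.

Finally, $b'$ varies on $Q$ by more than $M$. A slab occupying a fraction $\eta$ of the extent of a convex body in some direction contains at most a fraction $d\eta$ of its volume. Lemma 3 is proved.

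We call an application of Lemma 3 a *round*. After $O(L/\log M)$ rounds, the width of $Q(b)$ is at most $W$.

Call a procedure *$S$-cheap* if, for every fixed $\varepsilon>0$, it can be carried out in polynomial time with $O(S)$ single questions and at most $\varepsilon L+O(1)$ searches, and these searches take $O(L)$ questions in total when done by bisection. The implied constants may depend on $\varepsilon$.

**Lemma 4.** *Let $P\subset\mathbb R^d$ be admissible, and suppose that every consistent threshold function on $P\cap\mathbb Z^d$ has at most $S$ essential points. Then $f$ can be deciphered on $P\cap\mathbb Z^d$ by an $(S+L^{d-2}+\log L)$-cheap procedure.*

PROOF. For $d=1$, ask about the two extreme integer points and make at most one search. Let $d\ge2$. By induction and (2), deciphering a hyperplane section is $(L^{d-2}+\log L)$-cheap.

Given $\nu\in\{0,1\}$ and $O(1)$ hyperplanes, decipher $f$ on them and test the hypothesis equal to $f$ on them and to $1-\nu$ elsewhere. Either we have finished, or we obtain a point with value $\nu$ outside the hyperplanes.

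Using this operation $d+1$ times, find affinely independent points $z_0,\dots,z_d$ with value $\nu$. At most $(2w_0+1)^d$ nonzero integer vectors $u$ satisfy $|u\cdot(z_i-z_0)|\le w_0$ for all $i$. For each of them, use the operation again to find a point $z$ with value $\nu$ and $|u\cdot(z-z_0)|>w_0$. The convex hull of all the points found has width greater than $w_0$.

Do this for both values of $\nu$, and apply Lemma 2. Then make rounds with a constant $M$ so large that they need at most $\varepsilon L/2$ searches. The points with unknown values now lie on $O(M)$ hyperplanes, which we decipher by induction. The number of inductive calls is bounded by a constant $K$, and we run each with $\varepsilon/(2K)$ in place of $\varepsilon$. Lemma 4 is proved.

In the rest of this section, $n\ge3$ and $d=n-1$. For a primitive integer vector $c$ of binary length $O(L)$, put
$$P_t=\{x\in[0,k-1]^n:c\cdot x=t\},\qquad X_t=P_t\cap\mathbb Z^n.$$
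For integer $t$, we call $X_t$ a *layer*.

Let $x$ be a point of a layer $X$. Let $\kappa$ be the vertex of the cube nearest to $x$, with ties resolved towards 0. Let $s_j$ be the affine function equal to $|y_j-\kappa_j|$ at the points $y$ of the cube. Among the indices with $c_l\ne0$, let $l$ be the first one maximizing $|c_l|s_l(x)$, and put $J=\{1,\dots,n\}\setminus\{l\}$. The functions $s_j$, $j\in J$, are affine coordinates on the hyperplane of $X$. Put
$$\lambda(x)=\bigl(\lceil\log(s_j(x)+1)\rceil\bigr)_{j\in J}.$$
The *type* of $x$ consists of $\kappa$, $l$, $x\bmod d$, and $\lambda(x)\bmod2$. There are $O(1)$ types. For points of the same type,
$$\lambda_j(x')\le\lambda_j(x)\ \Rightarrow\ s_j(x')\le2s_j(x),\qquad\lambda_j(x')<\lambda_j(x)\ \Rightarrow\ s_j(x')<s_j(x)/2.\tag{5}$$

A nonzero integer vector $u$ is *short at $x$* if $c\cdot u=0$ and $|u_j|\le s_j(x)/d$ for $j\in J$. The choice of $l$ then gives $|u_l|\le s_l(x)$, so $x\pm u\in X$. If $x'\ne x$ has the type of $x$ and $\lambda(x')\le\lambda(x)$ coordinatewise, then $(x'-x)/d$ is short at $x$ by (5).

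Let $g$ be a threshold function on $X$. An essential zero $x$ of $g$ is *dominant* if, in the coordinates $s_j$ attached to $x$:

- (D1) all coefficients of the linear part of every witness of $x$ are nonpositive;
- (D2) $2d\,s_j(y)<s_j(x)$ for every one $y$ of $g$ and every $j\in J$.

The dominant ones of $g$ are the dominant zeros of $1-g$. Let $D(g)$ be the set of all dominant points.

**Lemma 5.** *The following hold for threshold functions $g$ on a layer $X$.*

(a) *All points of $D(g)$ have the same value. The layer, one point of $D(g)$, and its value determine $g$.*

(b) *No vector is short at a dominant point. We have $\sum_g|D(g)|=O(L^{d-1})$, and all $g$ with $D(g)\ne\varnothing$ can be listed, together with $T(g)$ and $D(g)$, in polynomial time.*

(c) *$|T(g)\setminus D(g)|=O(L^{d-2})$.*

PROOF. (a) For a dominant zero $x$, the set of ones of $g$ is
$$\{y\in X:s_j(y)<s_j(x)\text{ for all }j\in J\}.\tag{6}$$
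One inclusion follows from (D2) and the other from (D1).

Suppose that $y$ is a dominant one. Since $n\ge3$, some index $j$ belongs to the sets $J$ of both $x$ and $y$. By (D2), each of $x_j,y_j$ is strictly closer to $\{0,k-1\}$ than the other, which is impossible.

(b) Let $u$ be short at a dominant zero $x$. A witness of $x$ is positive at one of the points $x\pm u$. This point is a one with $s_j\ge s_j(x)/2$ for $j\in J$, contrary to (D2).

Consequently, no other point $x'\in X$ of the type of $x$ has $\lambda(x')\le\lambda(x)$. So a point that is dominant for some function is determined by its type and $d-1$ coordinates of $\lambda$. By (a), it is dominant for at most two functions. This proves the bound.

To list the functions, find one point of each type with each value of $\lambda$, if such a point exists, by integer programming. These points include all dominant ones. For each point found, examine the function given by (6) and its complement, using Lemma 1(a) and linear programming.

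(c) It suffices to count the nondominant essential zeros of one type. The vectors $\lambda$ of two essential zeros $x\ne x'$ of this type are incomparable. Otherwise, say, $u=(x'-x)/d$ is short at $x$. Then a witness of $x$ is positive at $x-u\in X$, while a witness of $x'$ is negative there. This gives two ways of counting.

- (α) There are $O(L^{d-2})$ essential zeros of our type with a prescribed value of one coordinate $\lambda_j$.
- (β) Let $J$ be split into nonempty parts $J_1,J_2$. Consider a set of essential zeros of our type containing no pair $x,x'$ with $\lambda_j(x')<\lambda_j(x)$ on $J_1$ and $\lambda_j(x')>\lambda_j(x)$ on $J_2$. This set has $O(L^{d-2})$ points.

Indeed, in (β) a point is determined by the $d-2$ independent differences of the coordinates of $\lambda$ within $J_1$ and within $J_2$.

Suppose first that (D1) fails. After a small perturbation, $x$ has a witness $a=\sum_{j\in J}\alpha_j(s_j-s_j(x))$ with all $\alpha_j\ne0$ and with $J_2=\{j:\alpha_j>0\}$ nonempty. Fix $J_2$, and put $J_1=J\setminus J_2$. If $J_1\ne\varnothing$, a pair as in (β) would give $a(x')>0$, so (β) applies.

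If $J_1=\varnothing$, let $m_j$ be the maximum of $s_j$ over the zeros of $g$. For the index $j$ maximizing $\alpha_js_j(x)$, we have
$$\alpha_jm_j\le\sum_i\alpha_is_i(x)\le d\alpha_js_j(x).$$
Thus $m_j/d\le s_j(x)\le m_j$. This leaves $O(1)$ values for $\lambda_j(x)$, and (α) applies.

Suppose now that (D1) holds and (D2) fails. Let $m_j$ now be the maximum of $s_j$ over the ones of $g$. By (α), we may discard the points with $m_j/(2d)\le s_j(x)\le2dm_j$ for some $j$. For the others, fix the partition
$$J_1=\{j:s_j(x)>2dm_j\},\qquad J_2=\{j:s_j(x)<m_j/(2d)\}.$$
Here $J_2\ne\varnothing$, since (D2) fails. A witness of $x$ has the form $a=\beta_0-\sum\beta_js_j$, where $\beta_j\ge0$, $\beta_0=\sum\beta_js_j(x)$, and $\beta_jm_j<\beta_0$. So $\sum_{j\in J_2}\beta_js_j(x')<\beta_0/2$ for every $x'$ with the same partition. Taking $x'=x$ shows that $J_1\ne\varnothing$. For a pair as in (β), (5) would also give $\sum_{j\in J_1}\beta_js_j(x')\le\beta_0/2$, and hence $a(x')>0$. Thus (β) applies. Lemma 5 is proved.

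**Lemma 6.** *Let $g$ be a threshold function on a layer, and let $x_0\in D(g)$. Suppose that an affine function $a$ has the signs prescribed by $g$ on $(T(g)\setminus D(g))\cup\{x_0\}$. Then $a-\gamma$ represents $g$ for some constant $\gamma$.*

PROOF. Assume that the dominant points are zeros. Let $T_0$ and $T_1$ be the sets of essential zeros and essential ones. If $T_1=\varnothing$, any large $\gamma$ will do. Otherwise we must show that $\max_{T_0}a<\min_{T_1}a$.

If this fails, some convex combination $a'$ of $a$ and a representation of $g$ satisfies $\max_{T_0}a'=\min_{T_1}a'$. Denote this number by $\gamma$. Since $a'$ has the correct signs on $T(g)\setminus D(g)$, we have $\gamma>0$, and the maximum is attained at a dominant point $x$.

The function $a'-\gamma$ lies on the facet of $x$, so it is a limit of witnesses of $x$. By (D1), it equals $\sum\beta_j(s_j(x)-s_j)$ with $\beta_j\ge0$. It also vanishes at a one of $g$, so all $\beta_j=0$ by (D2). This contradicts $a'(x_0)-\gamma<0$. Lemma 6 is proved.

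Next we compare neighbouring layers. Let $t_1<t_2$ be integers such that
$$P_t\ne\varnothing\quad\text{for }2t_1-t_2\le t\le2t_2-t_1.\tag{7}$$
Taking midpoints with a point of $P_{2t-t'}$, we see that
$$P_t\text{ contains a translate of }\tfrac12P_{t'}\qquad(t_1\le t,t'\le t_2).\tag{8}$$
Suppose also that, for each integer $t\in[t_1,t_2]$, the width of $P_t$ in its hyperplane exceeds $10\omega$. Let $o_t$ be the centroid of $P_t$. For each vertex $p$ of $P_t$, choose an integer point of $\frac45p+\frac1{10}o_t+\frac1{10}P_t$. We call the chosen points the *markers* of $X_t$.

**Lemma 7.** *Under these assumptions, the following hold.*

(a) *If $h\in F(n,k)$ takes both values on the markers of some layer $X_t$, then $|T(h)\cap X_{t'}|=O(L^{n-3})$ for every integer $t'\in[t_1,t_2]$.*

(b) *If an affine function $a$ is negative on the markers of $X_t$ and positive on those of $X_{t+1}$, then it is negative on all layers $X_{t'}$ with $t'<t$ and positive on all layers with $t'>t+1$.*

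PROOF. (a) Put $m=20n(n+3)$. We show that essential zeros in $X_{t'}$ that are congruent modulo $m$ lie in an affine subspace of dimension $n-2$. The same argument works for ones, and the assertion then follows from (2).

Suppose that $x_0,\dots,x_d$ are affinely independent such zeros. Normalize their witnesses by $\min_ja_i(x_j)=-1$. Choose $j$ with $a_0(x_j)=-1$, and then $i$ with $a_j(x_i)=-1$. Translation by
$$v=(x_0-x_j)+(x_i-x_j)$$
increases $a_0$ by at least 1 and decreases $a_j$ by at least 1.

A representation of $h$ vanishes at a point $z$ between two markers of $X_t$. By Lemma 1(c), $z+(P_t-P_t)/(10n)\subseteq P_t$. The integer vectors $(x_r-x_0)/m$, $1\le r\le d$, are the edge vectors of a parallelepiped with integer vertices that contains $z$. By (8), its vertices and their translates by $2v/m$ lie in
$$z+\frac{2d+8}m(P_t-P_t)\subseteq P_t.$$
The function $h$ takes both values at these vertices, so some edge joins a zero $y_0$ to a one $y_1$. Then $a_j(y_0)\le0$ and $a_0(y_0)\ge a_0(y_1)-1/m>-1/m$. At the point $y_0+2v/m\in X_t$, the witness $a_0$ is positive and the witness $a_j$ is negative, a contradiction.

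(b) Let $\varphi(t)=\max_{P_t}a$ and $\psi(t)=\max_{P_t}a-\min_{P_t}a$. The marker of a maximizing vertex of $P_t$ gives $\varphi(t)<\psi(t)/5$. The marker of a minimizing vertex of $P_{t+1}$, together with (8), gives
$$\varphi(t+1)>\tfrac45\psi(t+1)\ge\tfrac25\psi(t).$$
Hence $\varphi(t+1)>\max(0,2\varphi(t))$. The function $\varphi$ is concave, so
$$\varphi(t-r)\le(r+1)\varphi(t)-r\varphi(t+1)<0$$
whenever $r\ge1$ and $P_{t-r}\ne\varnothing$. The other half is symmetric. Lemma 7 is proved.

## 2. Main Results

We first describe the algorithm for $n\ge3$. Put $E=L^{n-3}$ if $n\ge4$, and $E=\sqrt L$ if $n=3$. Call a threshold function $g$ on a layer *rich* if $|D(g)|>E$.

By Lemma 5, a layer has $O(L^{n-2}/E)=O(E)$ rich functions, and every other threshold function on it has $O(E)$ essential points. By Lemma 4, therefore, *deciphering a layer with no consistent rich function is $E$-cheap.*

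Given $\varepsilon>0$, choose a constant $M\ge8n$ for which the rounds on the cube need at most $\varepsilon L/2$ searches. Let $W$ be as in Lemma 3 with $d=n$, and fix an integer $w>\max(w_0,2W+4)$.

**Step 1.** The *blocks* are the $2^n$ cubes of side $w$ in the corners of $[0,k-1]^n$. Ask about all their vertices. If there are a block of zeros and a block of ones, go to Step 2.

Otherwise $f$ is constant on the inner cube $[w,k-1-w]^n$. Indeed, the maximum of an affine function on the inner cube equals its minimum on a suitable block, and vice versa. The remaining points lie in $2nw$ copies of $B(n-1,k)$. Decipher these by Lemma 4, where $S=O(L^{n-3})$ by (1), and stop.

**Step 2.** Find a frame by Lemma 2, and make rounds until $Q(b)$ has width at most $W$. We obtain a primitive vector $c$ and integers $t_1,t_2$ with $t_2-t_1\le W+2$ and $t_1<c\cdot x<t_2$ on $Q(b)$.

The parts $c\cdot x\le t_1$ and $c\cdot x\ge t_2$ of the cube are convex and miss $Q(b)$. So a representation of $f$ has constant sign on each. On a block, $c\cdot x$ varies by at least $w>2(t_2-t_1)$. Hence the block of zeros meets exactly one of these parts, and the block of ones meets only the other. This implies (7). Reversing $c$ and the numbering of the layers if necessary, we have $f=0$ for $c\cdot x\le t_1$ and $f=1$ for $c\cdot x\ge t_2$.

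**Step 3.** Suppose that one of $P_{t_1},\dots,P_{t_2}$ has width at most $10\omega$. By (8), all of them have width at most $20\omega$. Their integer points then lie in $O(1)$ sections of dimension $n-2$. Decipher these by Lemma 4 and (2), and stop.

Otherwise choose the markers and ask about them.

**Step 4.** In each of the layers $X_{t_1},\dots,X_{t_2}$, as long as two rich functions are consistent, ask about a point at which they differ. This takes $O(E)$ questions. If a rich function survives, call it the *candidate* of the layer. Decipher the layers without candidates.

**Step 5.** If $f$ is constant on the markers of each layer, go to Step 6.

Otherwise form a hypothesis on $B(n,k)$ from the candidates and the known values, and test it, omitting the points with known values. By Lemma 7(a), this takes $O(E)$ questions. If the test fails, some candidate is refuted. Decipher the layers whose candidates are refuted, and repeat. After $O(1)$ tests, $f$ is known, and we stop.

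**Step 6.** There is an integer $t$ such that the markers of $X_t$ are zeros and those of $X_{t+1}$ are ones. By Lemma 7(b), $f$ is known outside these two layers.

If one of the two layers has a candidate, ask about all nondominant essential points of the candidate and about one dominant point. If this refutes the candidate, decipher the layer. Do so for both layers. Let $g$ be the function on $B(n,k)$ equal to the surviving candidates on these two layers and to $f$ everywhere else.

**Lemma 8.** *Steps 1–6 form an $E$-cheap procedure. If Step 6 is reached, then $g$ is a consistent threshold function. Moreover, for $i\in\{t,t+1\}$, if $f=g$ on $T(g)\cap X_i$, then $f=g$ on $X_i$.*

PROOF. Besides the rounds of Step 2, the procedure consists of $O(E)$ single questions and at most a constant number $K$ of $E$-cheap applications of Lemma 4. Run these with $\varepsilon/(2K)$ in place of $\varepsilon$. This proves the first assertion. The function $g$ is consistent by construction.

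Let $a$ represent $f$. For $i=t,t+1$, there is a constant $\gamma_i$ such that $a-\gamma_i$ represents $g$ on $X_i$. For a surviving candidate this is Lemma 6, and for a deciphered layer we take $\gamma_i=0$. Subtract from $a$ the affine function of $c\cdot x$ equal to $\gamma_t$ on $X_t$ and to $\gamma_{t+1}$ on $X_{t+1}$. The result has the correct signs on the markers of both layers. By Lemma 7(b), it represents $g$ on the whole of $B(n,k)$.

Now repeat this construction with $\gamma_i$ replaced by 0 for one index $i$. It shows that the function equal to $f$ on $X_i$ and to $g$ elsewhere is a threshold function. If $f=g$ on $T(g)\cap X_i$, this function agrees with $g$ on $T(g)$ and so equals $g$. Lemma 8 is proved.

**Theorem 1.** *For every fixed $n\ge3$, there is a polynomial algorithm that deciphers every $f\in F(n,k)$ with at most*
$$\sigma(n,k)+O(\log^{n-3}k+\log k)$$
*questions. In particular, for every fixed $n\ge4$,*
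$$\tau(n,k)=\sigma(n,k)\bigl(1+O(1/\log k)\bigr).$$

PROOF. Run Steps 1–6 with $\varepsilon=1$, making the searches by bisection. This takes $O(E+L)$ questions. If Step 6 is reached, ask about $T(g)$, which has at most $\sigma(n,k)$ points. By Lemma 8, each of the at most two remaining candidates is now confirmed or refuted. A layer whose candidate is refuted has no consistent rich function, so it is deciphered with $O(E+L)$ further questions.

The last assertion follows from $\tau\ge\sigma$ and (1). Theorem 1 is proved.

In the plane, the cost lies in the searches.

**Theorem 2.** *There is a polynomial algorithm that deciphers every $f\in F(2,k)$ with at most $4\log k+O(\log k/\log\log k)$ questions. Hence $\tau(2,k)\sim4\log k$.*

PROOF. First consider $r$ segments on distinct parallel lines, each with at most $m$ integer points. Then $f$ can be found on them with $2\log m+O(r)$ questions, as follows. Ask about the extreme integer points of every segment. Among the segments on which $f$ is nonconstant, bisect the two outermost. On each line between these two, the crossing with a separating line is now confined to a known open interval of one lattice step. One more question per segment suffices.

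Ask about the vertices of the blocks with $w=w_0+1$. If $f$ is constant on the inner square, apply the above procedure to the remaining $2w$ rows and then to the remaining $2w$ columns. This takes $4\log k+O(1)$ questions.

Otherwise there are blocks of both values. Find a frame by Lemma 2, and make rounds with $M=\lceil\sqrt L\rceil$ as long as Lemma 3 applies. There are $j=O(L/\log L)$ rounds, each with $2\log M+O(1)$ questions. The integer points of the final polygon $Q(b)$ lie on $O(M)$ parallel segments. If $j=0$, we finish using $m\le k$.

Let $j\ge1$. The polygon preceding the last round has area $A\le k^2(4/M)^{j-1}$ and contains three noncollinear integer points. By Pick's formula, it contains at most $2A+2\le6A$ integer points. So the total number of questions is at most
$$2j\log M+2\log\bigl(6k^2(4/M)^{j-1}\bigr)+O(j+M)=4\log k+O(j+M).$$

The lower bound is $\log|F(2,k)|=4\log k+O(1)$ by [9]. Theorem 2 is proved.

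**Theorem 3.** *For every fixed $n\ge2$, as $k\to\infty$,*
$$\tau(n,k)=(1+o(1))\log\sum_{f\in F(n,k)}2^{|T(f)|}.$$
*For $n\ne3$, this bound is attained by a polynomial algorithm.*

PROOF. For $n=2$, (1) gives $\log Z=\log|F(2,k)|+O(1)$, and Theorem 2 applies. For $n\ge4$, we have $\sigma\le\log Z\le\sigma+O(L)$, and Theorem 1 applies. Let $n=3$. Since $\log Z\ge\log k$, it suffices to prove that $\tau=\log Z+o(L)$.

*The upper bound.* Fix $\varepsilon>0$ and a positive integer $R$. We make three changes in the algorithm of Theorem 1.

First, give each $h\in F(3,k)$ the weight $2^{|T(h)|}$. Make every search by Lemma 1(e), taking the probability of an outcome proportional to the total weight of the consistent functions with this outcome. Single questions cannot increase the total weight of the consistent functions. So, if this weight is $V$ after Steps 1–6, the searches have taken at most
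$$\log(Z/V)+2\varepsilon L+O(1)\tag{9}$$
questions. Always $V\ge1$. If Step 6 is reached, then $V\ge2^{|T(g)|}$ by Lemma 8.

Second, we ask about more dominant points in Step 6, before deciding whether a candidate is refuted. Consider its dominant points of one type, and number the two coordinates in $J$ by 1 and 2. When these points are ordered by increasing $\lambda_1$, the coordinate $\lambda_2$ strictly decreases. So the pair $(\lfloor\lambda_1/R\rfloor,\lfloor\lambda_2/R\rfloor)$ divides them into at most $2(L+1)/R+1$ groups. Ask about the first and the last point of every group. For both layers and all types, this takes $O(L/R+1)$ questions with an absolute implied constant.

Third, a candidate refuted by the questions about $T(g)$ is treated as follows. Let $v\in T(g)$ be a point of its layer with $f(v)\ne g(v)$. This point is essential for the candidate and had not been asked about before. So it is dominant and lies strictly between the first point $p$ and the last point $q$ of its group. By symmetry, assume that $f(p)=f(q)=0$ and $f(v)=1$.

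In the coordinates $\xi_j=s_j/s_j(v)$, we have $v=(1,1)$ and, by (5),
$$p_1<\tfrac12,\quad1<p_2<2^R,\qquad1<q_1<2^R,\quad q_2<\tfrac12.$$
A witness of $v$ for the candidate can be chosen with both coefficients negative. It decreases along $p-v$, $q-v$, $(1,0)$, and $(0,1)$. These four vectors therefore lie in an open half-plane, and the last two are positive combinations of the first two.

Let $\beta_0-\beta_1\xi_1-\beta_2\xi_2$ represent $f$ on the layer, and put $\beta=(\beta_1,\beta_2)$. From $\beta\cdot(p-v)>0$ and $\beta\cdot(q-v)>0$, we obtain
$$\beta_1,\beta_2>0,\qquad2^{-R-1}<\beta_1/\beta_2<2^{R+1}.$$
Also $\beta_0<\beta\cdot p<2^R(\beta_1+\beta_2)$. Hence all ones of $f$ in the layer lie in the square $0\le\xi_1,\xi_2<2^{2R+2}$.

No vector is short at $v$, so any two points of the layer differ by more than $1/2$ in some coordinate $\xi_j$. The square thus contains at most $2^{4R+6}$ points of the layer. We ask about all of them, and no further search is needed.

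By (9), the searches and the questions about $T(g)$ together cost at most $\log Z+2\varepsilon L+O(1)$. Therefore
$$\tau(3,k)\le\log Z+2\varepsilon L+O(L/R)+O_{\varepsilon,R}(\sqrt L).$$
As $\varepsilon$ and $R$ are arbitrary, $\tau(3,k)\le\log Z+o(L)$.

*The lower bound.* We first show that $T(f)$ is covered by $O(1)$ layers for every $f\in F(3,k)$. Run Steps 1 and 2 with $\varepsilon=1$. If the algorithm stops in Step 1, the only essential points in the inner cube are among its vertices, and the claim follows.

Otherwise $T(f)\subseteq Q(b)$, which again proves the claim. Indeed, suppose that an essential point $x$ has, say, $b(x)>1$. Its witness is a limit of representations of $f$, so it is nonnegative near $x$ in the cube. As it vanishes at $x$, it is nonnegative on the whole cube. This is impossible, since there is a block of zeros.

Now fix an algorithm with at most $\tau=\tau(3,k)$ questions, none of them repeated, and consider its run on $f$. For each covering layer $X$ with $|T(f)\cap D(f|_X)|\ge3$, note the positions in the run of the first three questions about points of this set. Call the list of these triples the *record* of $f$. There are $\tau^{O(1)}$ possible records.

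The three points of a triple are essential and have the same value, so they are not collinear. They determine $X$ and, together with their value, determine $f|_X$ by Lemma 5(a). Delete from the sequence of answers every answer concerning a point of such a layer $X$ that comes after the triple of $X$. Every point of $T(f)$ occurs in the run. By Lemma 5(c) with $d=2$, the answers at all but $O(1)$ of these points are deleted. So the remaining binary word has length at most $\tau-|T(f)|+O(1)$.

Given the record, we can replay the run, reading this word from left to right and supplying the deleted answers ourselves. The replay ends exactly at the end of the word and identifies $f$. Hence the words of the functions with a given record form a prefix code. Kraft's inequality, summed over the records, gives
$$\sum_f2^{|T(f)|-\tau}\le\tau^{O(1)}.$$
Since $\tau=O(L)$ by Theorem 1, we obtain $\tau\ge\log Z-O(\log L)$. Theorem 3 is proved.
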